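\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Optimal Size and Depth of Physics-Informed Neural Networks\\ for Dynamic PDEs of Second Order in Time on Bounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether physics-informed neural networks (PINN) for the wave, Sine-Gordon and linear elastodynamic equations need the second hidden layer used in their error analysis. We consider $C^k$ solutions with a smooth source in $d$ space dimensions, and $\tanh$ networks with $n$ nonzero weights of polynomial size. With two hidden layers, the best attainable residual is $n^{-(k-1)/d+o(1)}$ in the worst case, on every bounded Lipschitz domain, and no fixed greater depth does better. With one hidden layer it is $n^{-(k-1)/(d+1)+o(1)}$, provided that $d\ge2$ and the Dirichlet boundary has a flat face. The second layer therefore saves exactly one dimension. The obstruction for a single layer comes from evanescent waves at the boundary. We detect it with test functions, built from Blaschke products, that almost annihilate a given network.
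\end{abstract}

\noindent Keywords: {\em physics informed neural network; depth separation; approximation rate; Sine-Gordon equation; elastodynamics}

\section{Introduction}

Neural networks are now widely used as trial functions for partial differential equations (PDE). In the physics-informed approach \cite{Raissi}, a network is trained to reduce the residuals of the equation and of the initial and boundary conditions. An error analysis usually shows that small residuals are attainable, and then that they imply a small error \cite{DJM}. The first step decides what architecture is used and how large the network must be.

For equations of second order in time, Qian, Zhang, Huang and Dong \cite{QZHD} carry out this program for the wave, Sine-Gordon and linear elastodynamic equations. For a $C^k$ solution in $d$ space dimensions, their Theorems 3.3, 4.2 and 5.3 give $\tanh$ networks with two hidden layers, $O(N^{d+1})$ neurons and residuals $O(N^{2-k}\ln^2N)$. In terms of the size $n$ this is the rate $n^{-(k-2)/(d+1)}$, up to logarithms. Lorenz et al.\ \cite{LBK} also use two hidden layers for semilinear wave equations, and Zeinhofer et al.\ \cite{ZMM} include linear hyperbolic equations in a general framework. These works rely on approximation results, such as \cite{DLM}, for arbitrary functions of $d+1$ variables. They do not tell us whether the second layer is of any use for solutions of these equations.

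Solutions of a linear hyperbolic equation are known to have fewer degrees of freedom than arbitrary functions. Trefftz methods exploit this fact \cite{MP}. Cho et al.\ \cite{Cho} use plane-wave decompositions to construct networks for the linear wave equation when boundary effects can be ignored. The closest result on bounded domains is due to Doum\`eche \cite{Dou}. He proves that kernel regression for exact solutions of scalar linear hyperbolic equations has the minimax rate of one dimension less. His proofs use a Whitney decomposition and, for elliptic lower bounds, solutions that decay away from a flat face. Both devices appear below. That dimension reduction does not concern networks, nonlinear equations or systems.

There is also a large literature on the benefit of depth. Chui, Li and Mhaskar \cite{CLM} show that a second hidden layer permits localized approximation. Eldan and Shamir \cite{ES} and Venturi et al.\ \cite{Ven} separate one from two hidden layers as the dimension grows, using the fact that the spectrum of a neuron lies on a line. For the Helmholtz equation, Parolin et al.\ \cite{PHM} show that evanescent modes need exponentially large coefficients in a basis of propagating plane waves. Our question differs from these. The dimension is fixed, the targets solve a given PDE, and the neurons are free to violate it.

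In this paper we determine the optimal exponents for the residuals of \cite{QZHD}. We count nonzero weights, bound them by a power of their number, and take the source in $C^{2k}$. The results are as follows.
\begin{itemize}
\item With two hidden layers the optimal rate is $n^{-(k-1)/d}$, for all three equations and on every bounded Lipschitz domain. Further layers do not improve it (Theorem \ref{thm:two}).
\item With one hidden layer the optimal rate is only $n^{-(k-1)/(d+1)}$, if $d\ge2$ and the Dirichlet boundary has a flat face. For $k>1+d/2$ the solution error is polynomially worse too, whatever loss is used (Theorem \ref{thm:one}).
\end{itemize}
For example, when $k=4$ and $d=2$ the bound of \cite{QZHD} is $n^{-2/3}$, one hidden layer attains $n^{-1}$, and two attain $n^{-3/2}$. The gap is caused by the boundary: it closes for periodic problems and for $d=1$.

The paper proceeds as follows. Section \ref{sec:set} describes the equations, networks and residuals. Sections \ref{sec:two} and \ref{sec:one} treat two hidden layers and one hidden layer. Section \ref{sec:per} records the cases without a gap, and Section \ref{sec:end} contains closing remarks. Auxiliary results are proved in the appendix (Section \ref{sec:app}).

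\section{Physics Informed Neural Networks for Dynamic PDEs}\label{sec:set}

\subsection{The Equations}

Let $D\subset\R^d$ be a bounded Lipschitz domain and $\Omega=D\times(0,T)$. We write $z=(x,t)$, with dual variable $\zeta=(\xi,\tau)$. After division by the coefficient of $u_{tt}$, the equations of \cite{QZHD} read
\begin{equation}\label{pde}
Pu+G(u)=f\quad\text{in }\Omega,\qquad P=\partial_t^2+A.
\end{equation}
There are two cases.
\begin{itemize}
\item[(S)] \emph{Wave and Sine-Gordon equations.} The field $u$ is scalar and $A=-c_1^2\Delta$ with $c_1>0$. The function $G\in C^\infty(\R)$ is globally Lipschitz and $G(0)=0$. Dirichlet data are given on $\Gamma_D=\partial D$. We put $c_2=c_1$.
\item[(E)] \emph{Linear elastodynamics.} Here $d\ge2$, $u$ has $d$ components, $G=0$, and $A=-c_1^2\Delta-(c_2^2-c_1^2)\nabla(\nabla\cdot)$ with $0<c_1<c_2$. The displacement is given on $\Gamma_D$ and the traction on $\Gamma_N=\partial D\setminus\Gamma_D$.
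\end{itemize}
In both cases the symbol $P(\zeta)$ is real and symmetric, with eigenvalues $q_j(\zeta)=c_j^2|\xi|^2-\tau^2$, $j=1,2$.

Fix an integer $k\ge3$. We consider the class of solutions
\[
\cU_k=\big\{u:\ \|u\|_{C^k(\overline\Omega)}\le1,\quad \|Pu+G(u)\|_{C^{2k}(\overline\Omega)}\le1\big\}.
\]
Each $u\in\cU_k$ supplies its own source, initial data and boundary data. In particular, the Dirichlet data may vary along the boundary, as in the generic problem of \cite[Section 2]{QZHD}.

\subsection{Neural Network Classes}

\begin{Def}
For a fixed $\gamma>0$, let $\Theta_L(n)$ be the set of feed-forward $\tanh$ networks $z\mapsto(u_\theta,v_\theta)$ with an affine output layer, at most $L$ hidden layers, and at most $n$ nonzero weights and biases, each of modulus at most $n^\gamma$.
\end{Def}

The output $v_\theta$ approximates $u_t$. The networks of \cite{QZHD} also have polynomially bounded weights. Our lower bounds hold for every $\gamma$. Our upper bounds hold for $\gamma\ge\gamma_0(k,d)$, which we assume from now on.

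\subsection{Residuals and Total Error}

Put $\hat u=u_\theta-u$ and $\hat v=v_\theta-u_t$. The residuals of \cite{QZHD} are
\begin{gather*}
R_{int1}=\hat u_t-\hat v,\qquad R_{int2}=\hat v_t+A\hat u+G(u_\theta)-G(u),\\
R_{tb1}=\hat u(\cdot,0),\qquad R_{tb2}=\hat v(\cdot,0),\qquad R_{sb1}=\hat v|_{\Gamma_D},
\end{gather*}
and, in case (E), the traction $R_{sb2}$ of $\hat u$ on $\Gamma_N$. They satisfy
\begin{equation}\label{Pu}
P\hat u=R_{int2}+\partial_tR_{int1}-\big(G(u_\theta)-G(u)\big).
\end{equation}
We measure the residuals and the total error by
\begin{align*}
\cR(\theta;u)={}&\|R_{int1}\|_{L^2(0,T;H^1(D))}+\|R_{int2}\|_{L^2(\Omega)}+\|R_{tb1}\|_{H^1(D)}+\|R_{tb2}\|_{L^2(D)}\\
&+\|R_{sb1}\|_{L^2(\Gamma_D\times(0,T))}+\|R_{sb2}\|_{L^2(\Gamma_N\times(0,T))},\\
\cE(\theta;u)={}&\|\hat u\|_{L^2(0,T;H^1(D))}+\|\hat v\|_{L^2(\Omega)}.
\end{align*}
Up to constants, $\cR$ is the sum of the norms estimated in the three theorems of \cite{QZHD} quoted above. In case (E) this follows from Korn's inequality. We study
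\[
\cR_L(n)=\sup_{u\in\cU_k}\ \inf_{\theta\in\Theta_L(n)}\cR(\theta;u),\qquad
\cE_L(n)=\sup_{u\in\cU_k}\ \inf_{\theta\in\Theta_L(n)}\cE(\theta;u).
\]

\subsection{Conventions}

Throughout, $\epsilon\in(0,\frac12)$ is fixed and $N$ is large. Constants, including those in $\lesssim$ and $\asymp$, may depend on all fixed quantities, but not on $N$, $u$ or $\theta$. In $N^{O(\epsilon)}$ the implied constant depends only on $d$. A quantity has \emph{polynomial size} if it is at most $N^a$ with $a=a(k,d)$. It is \emph{negligible} if it is $O(N^{-J})$ for every $J$. The Fourier transform is $\cF w(\zeta)=\int we^{-i\zeta\cdot z}dz$. For a cube or ball $Q$, the concentric dilate by a factor $s$ is $sQ$.

\section{Networks with Two Hidden Layers on Lipschitz Domains}\label{sec:two}

\subsection{Regularity and Smoothing}

Semilinear waves are smoother away from the characteristic cone than near it, as is known from the work of Rauch \cite{Rauch} and Beals \cite{Beals}. We need an elementary form of this principle that holds up to the boundary.

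\begin{Lemma}\label{lem:reg}
If $u\in\cU_k$, then $\|P^{j+1}u\|_{C^{k-j}(\overline\Omega)}\lesssim1$ for $0\le j\le k$, where $P$ acts in the sense of distributions.
\end{Lemma}

\begin{proof}
We have $P^{j+1}u=P^jf-P^jG(u)$, so only case (S) needs proof. Suppose that $U=(U_i)$ is $C^1$, $PU$ is continuous, and $F$ is smooth. Mollifying $U$ and passing to the limit gives
\[
PF(U)=\sum_i\partial_iF(U)\,PU_i+\sum_{i,l}\partial_i\partial_lF(U)\big(\partial_tU_i\,\partial_tU_l-c_1^2\nabla U_i\cdot\nabla U_l\big).
\]
We claim that $P^jG(u)$ is a fixed smooth function of $U=(\partial^\alpha u,\partial^\beta f)_{|\alpha|\le j,\,|\beta|\le2j}$ for $j\le k$. This is clear for $j=0$. If it holds for some $j<k$, then $U$ is $C^1$, and $P\partial^\alpha u=\partial^\alpha(f-G(u))$ and $P\partial^\beta f$ are continuous. The displayed formula proves the claim for $j+1$. The lemma follows.
\end{proof}

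Next we smooth $u$ in such a way that it extends slightly beyond $\Omega$. By the cone property, there are finitely many bounded open sets $V_i$ covering $\overline\Omega$, and balls $B_i$, such that $z+hy\in\Omega$ for $z\in V_i\cap\overline\Omega$, $y\in2B_i$ and all small $h>0$. Let $c_0$ be the least radius of the $B_i$. Choose $\chi_i\in C_c^\infty(V_i)$ with $\sum\chi_i=1$ on $\overline\Omega$. Choose $\varrho_i\in C_c^\infty(B_i)$ with integral one and vanishing moments of orders $1,\dots,k$. Define
\begin{equation}\label{uN}
u_i(z)=\int\varrho_i(y)\,u(z+y/N)\,dy,\qquad u_N=\sum_i\chi_iu_i.
\end{equation}
The function $u_i$ is defined within distance $c_0/N$ of $V_i\cap\overline\Omega$. There, by Lemma \ref{lem:reg},
\begin{equation}\label{ui}
|\partial^\alpha u_i|\le C_\alpha N^{|\alpha|}\quad\text{for all }\alpha,\qquad |P^{k+1}u_i|\lesssim1.
\end{equation}
Thus $u_N$ is smooth on $\Omega_N=\{z:\dist(z,\Omega)<c_0/N\}$.

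\begin{Lemma}\label{lem:red}
Let $u_\theta$ be a network with one or two hidden layers, whose number of parameters and parameter values have polynomial size. Suppose that $\|u_\theta-u_N\|_{H^2(\Omega)}\lesssim N^{1-k}$. Then one can add an output $v_\theta$ such that $\cR(\theta;u)+\cE(\theta;u)\lesssim N^{1-k}$. The depth is unchanged, the number of nonzero parameters grows by a bounded factor, and the parameters keep polynomial size.
\end{Lemma}

\begin{proof}
Apply Taylor's formula in \eqref{uN} to $u$, to its first derivatives and to $Pu$. All of these are bounded in $C^{k-1}$. Since $[P,\chi_i]$ has order one, we obtain
\[
\|u_N-u\|_{C^1(\overline\Omega)}+\|P(u_N-u)\|_{L^\infty(\Omega)}\lesssim N^{1-k}.
\]
Together with the trace theorem for $u_\theta-u_N$, this gives
\[
\|\hat u\|_{H^1(\Omega)}+\|P\hat u\|_{L^2(\Omega)}+\|\hat u\|_{L^2(\partial\Omega)}+\|\nabla_z\hat u\|_{L^2(\partial\Omega)}\lesssim N^{1-k}.
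\]
Put $v_\theta=\delta^{-1}(u_\theta(x,t+\delta)-u_\theta(x,t))$. The norm $\|u_\theta\|_{C^3}$ has polynomial size, so some $\delta^{-1}$ of polynomial size makes $\|R_{int1}\|_{C^1}\le N^{-k}$. Now use $\hat v=\hat u_t-R_{int1}$ and \eqref{Pu}.
\end{proof}

\subsection{Approximation on an Interior Cube}

\begin{Lemma}\label{lem:loc}
Fix $J\in\mathbb N$. Let $Q$ be a cube of side $r$, with $N^{-1}\lesssim r\lesssim1$. Let $\chi\in C_c^\infty(Q)$ and $w\in C^\infty(2Q)$ be real and satisfy, for all $\alpha$,
\[
|\partial^\alpha\chi|\le C_\alpha r^{-|\alpha|},\qquad|\partial^\alpha w|\le C_\alpha N^{|\alpha|+d},\qquad\|P^{k+1}w\|_{L^2(2Q)}\lesssim|Q|^{1/2}.
\]
Then there is a network $\cW$ with one hidden layer, $O(r^dN^{d+O(\epsilon)})$ neurons and parameters of polynomial size, such that
\[
\|\cW-\chi w\|_{H^2(Q)}\lesssim N^{1-k}|Q|^{1/2},\qquad\|\cW\|_{C^2(2Q\setminus Q)}\lesssim N^{-J}.
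\]
\end{Lemma}

\begin{proof}
Multiply $w$ by a cutoff at scale $r$ that equals one on $\frac32Q$ and is supported in $2Q$. The product $W$ satisfies $|\cF W(\zeta)|\le C_jN^d(1+|\zeta|/N)^{-j}$ for all $j$. Set
\[
M=N^{1+\epsilon},\qquad\ell=rN^{-\epsilon},\qquad\Lambda=M/\ell,
\]
so that $\ell\gtrsim1/M$ and $\Lambda\gtrsim M$. Let $\phi\in C_c^\infty(-2,2)$ be even, with $0\le\phi\le1$ and $\phi=1$ on $[-1,1]$. Define
\[
m_0(\zeta)=\phi(|\zeta|/M),\qquad m_1(\zeta)=\prod_{j=1,2}\big(1-\phi(q_j(\zeta)/\Lambda)\big).
\]
Split $W=W_0+W_1+W_2$ by the Fourier multipliers $m_0(1-m_1)$, $m_0m_1$ and $1-m_0$. The part $W_2$ is negligible in $C^2$.

For $|\beta|\le2$, the function $\partial^\beta W_1$ is obtained from $P^{k+1}W$ by the multiplier
\[
a_\beta=(i\zeta)^\beta m_0m_1P(\zeta)^{-k-1}.
\]
On its support, $P(\zeta)/\Lambda$ has an inverse of norm at most one. Moreover, the derivatives of order $j\ge1$ of $\zeta/M$, $q_1/\Lambda$, $q_2/\Lambda$ and $P(\zeta)/\Lambda$ are $O(\ell^j)$ there. Hence
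\[
|\partial^\alpha a_\beta|\le C_\alpha M^{|\beta|}\Lambda^{-k-1}\ell^{|\alpha|}.
\]
The convolution kernel is therefore bounded by $C_jM^{d+3}(\ell/|z|)^j$, which is negligible for $|z|\ge r/4$. So the part of $P^{k+1}W$ outside $\frac32Q$ has a negligible effect on $Q$. Plancherel's theorem for the remaining part gives $\|\partial^\beta W_1\|_{L^2(Q)}\lesssim M^{|\beta|}\Lambda^{-k-1}|Q|^{1/2}$. Since $1/r\lesssim M$,
\[
\|\chi W_1\|_{H^2}\lesssim M^2\Lambda^{-k-1}|Q|^{1/2}\lesssim N^{1-k}|Q|^{1/2}.
\]

Finally define $\chi_0$ by $\cF\chi_0=\phi(\ell|\zeta|)\cF\chi$. Then $(\chi-\chi_0)W_0$ is negligible in $C^2$. The real function $\chi_0W_0$ satisfies $\|\cF(\chi_0W_0)\|_{L^1}\lesssim N^{2d+1}$, and its spectrum lies in $\{|\zeta|\le CM,\ \min_j|q_j|\le C\Lambda\}$. After $2Q$ is rescaled to $[-1,1]^{d+1}$, the spectrum lies in the set $S_R$ of Lemma \ref{lem:ridge} with $R=CrN^{1+2\epsilon}$. That lemma approximates $\chi_0W_0$ in $C^2(2Q)$ to any prescribed power of $1/N$ with the stated number of neurons. Since $\chi W_0=0$ outside $Q$, both estimates follow.
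\end{proof}

\subsection{Bound on the Residuals}

\begin{Theorem}\label{thm:two}
In cases (S) and (E), for every bounded Lipschitz domain and every fixed $L\ge2$,
\[
\cR_L(n)=n^{-\frac{k-1}{d}+o(1)},\qquad\cE_L(n)=n^{-\frac{k-1}{d}+o(1)}\qquad(n\to\infty).
\]
\end{Theorem}

\begin{proof}
The lower bounds are Lemma \ref{lem:count}. For the upper bounds we construct a network as in Lemma \ref{lem:red} with $N^{d+O(\epsilon)}$ nonzero parameters. This suffices because $\epsilon$ is arbitrary.

\emph{Step 1: local networks.} Take a Whitney cover of $\Omega_N$ \cite[Chapter VI]{Stein}. It consists of cubes $Q$ with bounded overlap and $2Q\subset\Omega_N$, whose sides $r_Q$ are comparable to a small fixed multiple of $\dist(Q,\partial\Omega_N)$. There is a partition of unity $\chi_Q\in C_c^\infty(Q)$ with $|\partial^\alpha\chi_Q|\le C_\alpha r_Q^{-|\alpha|}$.

Keep only the cubes that meet $\overline\Omega$. They have $r_Q\gtrsim1/N$ and lie within $Cr_Q$ of $\partial\Omega$. The $r$-neighborhood of $\partial\Omega$ has volume $O(r)$, so $O(r^{-d})$ cubes have side in $[r,2r]$. Thus there are $O(N^d)$ cubes, and
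\begin{equation}\label{whit}
\sum_Qr_Q^d\lesssim\ln N.
\end{equation}
If the multiple above is small enough, $u_i$ is defined on $2Q$ whenever $Q$ meets $\overline\Omega\cap\supp\chi_i$. On $\Omega$ we have $u_N=\sum\chi_i\chi_Qu_i$, summed over these pairs $(i,Q)$. By \eqref{ui}, Lemma \ref{lem:loc} applies with $\chi=\chi_i\chi_Q$, $w=u_i$ and $J=k+d+6$. It gives a network $\cW$ with $\|\cW\|_{C^2(\R^{d+1})}\le N^a$, where $a=a(k,d)$.

\emph{Step 2: the second layer switches $\cW$ off outside $2Q$.} Write $\frac32Q=\prod_l[a_l,b_l]$ and put
\[
Z(z)=N\sum_{l=1}^{d+1}\Big(2-\tanh\big(N^2(z_l-a_l)\big)-\tanh\big(N^2(b_l-z_l)\big)\Big).
\]
Since $N^2r_Q\gtrsim N$, the function $Z$ is negligible in $C^2(Q)$. Outside $2Q$ we have $Z\ge N$, so $\sech^2Z$ is negligible there in $C^2$. Everywhere, $\|\sech^2Z\|_{C^2}\lesssim N^6$. With $\delta=N^{-2a-J}$, Taylor's formula gives, componentwise,
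\[
\cW^\sharp:=\frac{\tanh(Z+\delta\cW)-\tanh Z}{\delta}=\cW\sech^2Z+O(N^{6-J})\quad\text{in }C^2(\R^{d+1}).
\]
Hence $\cW^\sharp-\cW$ is $O(N^{6-J})$ in $C^2(Q)$, and $\cW^\sharp$ is $O(N^{6-J})$ in $C^2(\R^{d+1}\setminus Q)$.

\emph{Step 3: summation.} Let $u_\theta$ be the sum of the $\cW^\sharp$. It has two hidden layers, and each neuron has a bounded number of outgoing weights. By \eqref{whit} it has $N^{d+O(\epsilon)}$ nonzero parameters, all of polynomial size. By bounded overlap,
\[
\|u_\theta-u_N\|_{H^2(\Omega)}\lesssim N^{1-k}\Big(\sum_Q|Q|\Big)^{1/2}+N^{d+6-J}\lesssim N^{1-k}.\qedhere
\]
\end{proof}

Theorem \ref{thm:two} says that the whole space-time solution costs no more, in the exponent, than its initial velocity alone.

\section{Networks with One Hidden Layer on Domains with a Flat Face}\label{sec:one}

\subsection{Bound on the Residuals}

We say that $\Gamma_D$ has a \emph{flat face} if, in suitable Cartesian coordinates and for some $0<l<T/2$,
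\[
D\subset\{x_1>0\},\qquad(0,l)\times(-l,l)^{d-1}\subset D,\qquad\{0\}\times(-l,l)^{d-1}\subset\Gamma_D.
\]
This holds for the convex polyhedra of \cite[Section 5]{QZHD} whenever $\Gamma_D$ has nonempty relative interior.

\begin{Theorem}\label{thm:one}
Let $d\ge2$ and let $\Gamma_D$ have a flat face. In cases (S) and (E),
\[
\cR_1(n)=n^{-\frac{k-1}{d+1}+o(1)},\qquad\cE_1(n)\ge n^{-\frac{k-1/2}{d+1}-o(1)}.
\]
When $G$ is linear, the lower bounds already hold for solutions with $f=0$.
\end{Theorem}

For the upper bound, multiply $u_N$ by a cutoff at scale $1/N$ that equals one on $\Omega$ and is supported in $\Omega_N$. By \eqref{ui}, the frequencies above $N^{1+\epsilon}$ are negligible. After a fixed rescaling, the last assertion of Lemma \ref{lem:ridge} and Lemma \ref{lem:red} give $\cR\lesssim N^{1-k}$ with $N^{d+1+O(\epsilon)}$ neurons.

The rest of this section proves the lower bounds. Define $N$ and $\vartheta$ by
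\[
n=N^{d+1-(d+2)\epsilon},\qquad\vartheta=N^{\epsilon-1}.
\]
It suffices to find $u\in\cU_k$ such that every $\theta\in\Theta_1(n)$ satisfies
\begin{equation}\label{goal}
\cR(\theta;u)\gtrsim N^{1-k-d\epsilon},\qquad\cE(\theta;u)\gtrsim N^{\frac12-k-d\epsilon}.
\end{equation}
We only use that $\theta$ has at most $n$ neurons and parameters bounded by a fixed power of $N$. These properties survive a rigid change of coordinates.

\subsection{An Evanescent Solution}

Write $z=(x_1,y)$, where
\[
y=(y_1,y')=(x_2,\dots,x_d,\,t-T/2)\in\R\times\R^{d-1}.
\]
Since $d\ge2$, the coordinate $y_1$ is spatial. We write frequencies dual to $y$ as $\eta=s(1,\omega)$, with
\[
\omega=(\omega_x,\omega_t)\in O:=[-1,1]^{d-2}\times[c_1/4,c_1/2].
\]
For $\omega\in O$ and large $N$, the number
\[
\kappa_\omega=\Big(1+|\omega_x|^2-\omega_t^2/c_2^2+G'(0)/(c_2N)^2\Big)^{1/2}
\]
lies in $[\frac12,\sqrt d]$. Let $E_\omega=\exp\big(iN(y_1+\omega\cdot y')-N\kappa_\omega x_1\big)$. In case (S) put $U_\omega=E_\omega$ and $\be=1$. In case (E) put $U_\omega=-(N\kappa_\omega)^{-1}\nabla_xE_\omega$ and $\be=(1,0,\dots,0)$. In both cases $PU_\omega+G'(0)U_\omega=0$ and $\be\cdot U_\omega=E_\omega$.

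Let $\Xi$ be a maximal $4\vartheta$-separated set of points of $O$ at distance at least $2\vartheta$ from $\partial O$. Then $|\Xi|\asymp\vartheta^{1-d}$. By Lemma \ref{lem:sign} there are signs for which
\begin{equation}\label{hard}
u=\delta_0\sum_{\omega\in\Xi}\pm\operatorname{Re}U_\omega\in\cU_k,\qquad\delta_0=\frac{N^{-k}}{|\Xi|^{1/2}\ln N}.
\end{equation}
We fix this $u$ and any $\theta\in\Theta_1(n)$. Both are defined on the half-space $\{x_1>0\}$, where their $C^1$ norms are bounded by a fixed power of $N$.

\subsection{A Test Function That Almost Annihilates the Network}

A neuron that depends on $y_1$ has, up to sign, the form
\begin{equation}\label{neuron}
\tanh\big(w(\sigma x_1+y_1+\omega\cdot y'-b)\big),\qquad w>0.
\end{equation}
The pair $(\omega,b)$ locates the intersection of its central hyperplane with the face. We call $\sigma$ its \emph{slope}.

A \emph{cell} is a pair $\nu=(\omega_\nu,b_\nu)$ with $\omega_\nu\in\Xi$ and $b_\nu\in4\vartheta\mathbb Z\cap[-l/4,l/4]$. There are $\asymp\vartheta^{-d}$ cells. The neuron \eqref{neuron} belongs to $\nu$ if $|\omega-\omega_\nu|\le\vartheta$ and $|b-b_\nu|\le\vartheta$. Each neuron belongs to at most one cell, so the mean occupancy is $O(n\vartheta^d)=O(N^{1-2\epsilon})$. Hence at least half of the cells contain at most $1/\vartheta$ neurons. We call these cells \emph{good}.

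\begin{Lemma}\label{lem:filter}
Given real numbers $\sigma_1,\dots,\sigma_m$ with $m\le1/\vartheta$, there is a smooth $h:\R\to\mathbb C$ that vanishes on $(-\infty,0]$ and satisfies $\|h\|_{L^2}\lesssim1$ and $|h^{(j)}(r)|\le C_je^{-\vartheta r}$ for all $j$. Its transform $H(\sigma)=\int h(r)e^{i\sigma r}dr$ satisfies
\[
H(\sigma_1)=\dots=H(\sigma_m)=0,\qquad|H|\lesssim1\text{ on }\R,\qquad|H(i\kappa)|\gtrsim1\text{ for }\kappa\in[\tfrac12,\sqrt d].
\]
The constants do not depend on $m$ or on the $\sigma_j$.
\end{Lemma}

\begin{proof}
Fix a nonzero, nonnegative $h_0\in C_c^\infty(0,1)$ with transform $H_0$, and set
\[
H(\sigma)=H_0(\sigma)\prod_{j=1}^m\frac{\sigma-\sigma_j}{\sigma-\sigma_j+2i\vartheta},\qquad h(r)=\frac1{2\pi}\int_\R H(\sigma)e^{-i\sigma r}d\sigma.
\]
On $\operatorname{Im}\sigma\ge-\vartheta$, the Blaschke product is holomorphic with modulus at most one, and $H_0$ decays faster than any power of $|\sigma|$. Moving the contour upward gives $h(r)=0$ for $r<0$. Moving it to $\operatorname{Im}\sigma=-\vartheta$ gives the bounds on $h^{(j)}$. Plancherel's theorem gives $\|h\|_{L^2}\le\|h_0\|_{L^2}$. Finally,
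\[
|H(i\kappa)|\ge H_0(i\kappa)(1+2\vartheta/\kappa)^{-m}\ge e^{-4}H_0(i\sqrt d).\qedhere
\]
\end{proof}

For a good cell $\nu$, let $h_\nu$ and $H_\nu$ correspond to the slopes of its neurons. Fix $a_0\in C_c^\infty(\frac12,2)$ and $a_1\in C_c^\infty(\{|\omega|<1\})$ with $a_0(1)=a_1(0)=1$. With $\eta=s(1,\omega)$, define
\[
a_\nu(\eta)=a_0\Big(\frac sN\Big)a_1\Big(\frac{\omega-\omega_\nu}{\vartheta}\Big)e^{isb_\nu},\qquad
\Phi_\nu(z)=\frac1{(2\pi)^d}\int a_\nu(\eta)\,h_\nu(sx_1)\,e^{-i\eta\cdot y}\,d\eta.
\]
This is a Schwartz function that vanishes for $x_1\le0$. Put $X=\vartheta^{-d/2}N^{(d-1)\epsilon/2}$.

\begin{Lemma}\label{lem:test}
There are numbers $\varsigma_\nu$ of modulus one such that $\Phi=\sum_{\nu\ \mathrm{good}}\varsigma_\nu\Phi_\nu$ satisfies
\[
\|\Phi\|_{L^2}\lesssim X,\qquad\Big|\int_{x_1>0}\Phi\;\be\cdot\hat u\,dz\Big|\gtrsim N^{-k-\frac12-d\epsilon}X.
\]
\end{Lemma}

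\begin{proof}
For $s>0$ and $\operatorname{Im}\sigma\ge0$, Fourier inversion in $y$ gives
\begin{equation}\label{pair}
\int\Phi_\nu\,e^{is(\sigma x_1+y_1+\omega\cdot y')}dz=s^{-1}a_\nu\big(s(1,\omega)\big)H_\nu(\sigma).
\end{equation}
Exponentials with nonpositive $y_1$-frequency pair to zero with $\Phi_\nu$. So do constants and neurons independent of $y_1$.

We use the identity $\tanh p=\mathrm{p.v.}\int e^{irp}\,(2i\sinh(\pi r/2))^{-1}dr$. By \eqref{pair}, the integral of $\Phi_\nu$ against the neuron \eqref{neuron} equals
\begin{equation}\label{fact}
a_1\Big(\frac{\omega-\omega_\nu}{\vartheta}\Big)\,H_\nu(\sigma)\int\frac{a_0(s/N)}{i\pi s^2}\,\mu\Big(\frac{\pi s}{2w}\Big)e^{is(b_\nu-b)}\,ds,\qquad\mu(p)=\frac p{\sinh p}.
\end{equation}
If the neuron belongs to $\nu$, the second factor vanishes. If $|\omega-\omega_\nu|>\vartheta$, the first factor vanishes. In the remaining case $N|b-b_\nu|>N^\epsilon$. Each function $p^j\mu^{(j)}(p)$ is bounded, so repeated integration by parts makes the last factor negligible, uniformly in $w$. The output weights and the number of neurons are bounded by a fixed power of $N$. Therefore $\int\Phi_\nu\,\be\cdot u_\theta\,dz$ is negligible.

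In \eqref{hard}, only $U_{\omega_\nu}$ has a nonzero pairing with $\Phi_\nu$. By \eqref{pair} with $s=N$ and $\sigma=i\kappa_{\omega_\nu}$,
\[
\Big|\int\Phi_\nu\,\be\cdot u\,dz\Big|=\frac{\delta_0}{2N}|H_\nu(i\kappa_{\omega_\nu})|\gtrsim\frac{\delta_0}N.
\]
Choose the $\varsigma_\nu$ to align the phases of these integrals. Then
\[
\Big|\int\Phi\,\be\cdot\hat u\,dz\Big|\gtrsim\frac{\vartheta^{-d}\delta_0}{N}\asymp\frac{N^{-k-\frac12-d\epsilon/2}}{\ln N}\,X.
\]

It remains to bound the norm. Since $d\eta=s^{d-1}ds\,d\omega$, Plancherel's theorem gives $\|\Phi_\nu\|_{L^2}^2\lesssim(N\vartheta)^{d-1}$. Cells with different $\omega_\nu$ give orthogonal functions. For distinct cells with the same $\omega_\nu$, the inner product is a bounded multiple of
\[
\int|a_0(s/N)|^2s^{d-2}e^{is(b_\nu-b_{\nu'})}ds,
\]
which is negligible. Hence $\|\Phi\|_{L^2}^2\lesssim\vartheta^{-d}(N\vartheta)^{d-1}=X^2$.
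\end{proof}

\subsection{Lower Bounds on the Residuals and the Total Error}

To pass from $\hat u$ to the residuals we solve a dual problem. It is elliptic at the frequencies of $\Phi$.

\begin{Lemma}\label{lem:dual}
There is a smooth $\Psi$ on $\{x_1\ge0\}$ with $P\Psi=\Phi\be$ and $\Psi|_{x_1=0}=0$, such that
\begin{equation}\label{Psi}
\|\Psi\|_{L^2}\lesssim N^{-2}X,\qquad\|\partial_{x_1}\Psi(0,\cdot)\|_{L^2(\R^d)}\lesssim N^{-1/2}X.
\end{equation}
The frequencies of $\Phi$ and $\Psi$ in $y_1$ and in $t$ have modulus $\asymp N$. Outside $[-l/2,l/2]^{d+1}$, both functions have negligible $L^1$ norm.
\end{Lemma}

\begin{proof}
For $\omega\in O$, define an ordinary differential operator $\mathcal L_\omega$ by
\[
P\big[\psi(x_1)e^{-i(y_1+\omega\cdot y')}\big]=(\mathcal L_\omega\psi)(x_1)\,e^{-i(y_1+\omega\cdot y')}.
\]
Its leading coefficient is invertible, and its other coefficients are polynomials in $\omega$. Its symbol at frequency $p$ is at least $c_1^2(p^2+1)-\omega_t^2\ge c_1^2(p^2+\frac34)$. Extension by zero and Plancherel's theorem show that it is coercive on $H_0^1(0,\infty)$. Thus $\mathcal L_\omega:H^2\cap H_0^1\to L^2$ is invertible, uniformly in $\omega\in O$.

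The same holds for $e^{\vartheta r/2}\mathcal L_\omega e^{-\vartheta r/2}$, which is an $O(\vartheta)$ perturbation. Put $\psi_\nu(\cdot\,;\omega)=\mathcal L_\omega^{-1}(h_\nu\be)$. We have $\|e^{\vartheta r/2}h_\nu^{(j)}\|_{L^2}\le C_jN$. Differentiating the equation in $\omega$ and $r$, and using the Sobolev embedding, we obtain
\begin{equation}\label{decay}
|\partial_r^j\partial_\omega^\alpha\psi_\nu(r;\omega)|\le C_{j,\alpha}Ne^{-\vartheta r/2}.
\end{equation}
Define $\Psi=\sum\varsigma_\nu\Psi_\nu$, where
\[
\Psi_\nu(z)=\frac1{(2\pi)^d}\int a_\nu(\eta)\,s^{-2}\psi_\nu(sx_1;\omega)\,e^{-i\eta\cdot y}d\eta.
\]
The equation holds because $P$ is homogeneous of degree two. The boundary condition and the statement on frequencies are clear.

For fixed $\eta$, let $h=\sum\varsigma_\nu a_\nu(\eta)h_\nu$ and $\psi=\sum\varsigma_\nu a_\nu(\eta)\psi_\nu=\mathcal L_\omega^{-1}(h\be)$. Then $\|\psi\|_{L^2}+|\psi'(0)|\lesssim\|h\|_{L^2}$. The substitution $r=sx_1$ and Plancherel's theorem in $y$ give \eqref{Psi}.

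For the localization, include $e^{isb_\nu}$ in the phase. A derivative in $\eta$ of the remaining amplitude produces a factor $O(1/(N\vartheta))=O(N^{-\epsilon})$ or a factor $x_1$. Since $\vartheta s\ge N^\epsilon/2$, we have
\[
x_1^je^{-\vartheta sx_1/2}\le C_jN^{-j\epsilon}e^{-N^\epsilon x_1/8}.
\]
Integration by parts, with \eqref{decay} and Lemma \ref{lem:filter}, now gives
\[
|\Phi_\nu(z)|+|\Psi_\nu(z)|\le C_jN^{d+1}\big(1+N^\epsilon|z-(0,b_\nu,0)|\big)^{-j}\quad\text{for all }j.
\]
The last assertion follows because $|b_\nu|\le l/4$.
\end{proof}

\begin{proof}[Proof of \eqref{goal}]
Fix $\chi\in C_c^\infty((-l,l)^{d+1})$ equal to one on $[-l/2,l/2]^{d+1}$, and put
\[
I=\int_{x_1>0}\Phi\;\be\cdot\chi\hat u\,dz.
\]
By Lemmas \ref{lem:test} and \ref{lem:dual},
\begin{equation}\label{I}
|I|\gtrsim N^{-k-\frac12-d\epsilon}X.
\end{equation}
The $y_1$-frequencies of $\Phi$ are $\asymp N$, so $|I|\lesssim N^{-1}\|\partial_{y_1}(\chi\hat u)\|_{L^2}X\lesssim N^{-1}\cE X$. This proves the second inequality in \eqref{goal}.

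For the first, let $-A_1$ be the coefficient of $\partial_{x_1}^2$ in $P$. We use Green's formula and \eqref{Pu}. The interior terms containing derivatives of $\chi$ are negligible, so up to a negligible error
\begin{align*}
I={}&\int_{x_1>0}\chi\big(R_{int2}-G(u_\theta)+G(u)\big)\cdot\Psi\,dz+\int_{x_1>0}\partial_t(\chi R_{int1})\cdot\Psi\,dz\\
&+\int_{x_1=0}\chi\hat u\cdot A_1\partial_{x_1}\Psi\,dy.
\end{align*}
The first term is $O(N^{-2}\cR X)$, by \eqref{Psi} and, in case (S), Lemma \ref{lem:L2}.

On the spectrum of $\Psi$, the frequencies in $t$ and $y_1$ are comparable. By Plancherel's theorem the second term is therefore bounded by
\[
C\|\partial_{y_1}(\chi R_{int1})\|_{L^2}\|\Psi\|_{L^2}\lesssim N^{-2}\cR X.
\]

On $\Gamma_D$ we have $\hat u_t=R_{int1}+R_{sb1}$ and $\hat u(\cdot,0)=R_{tb1}$. The trace theorem gives
\begin{equation}\label{trace}
\|\hat u\|_{H^1(0,T;L^2(\Gamma_D))}\lesssim\cR.
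\end{equation}
The time frequencies of $\Psi$ are $\asymp N$, so the third term is bounded by
\[
CN^{-1}\|\partial_t(\chi\hat u)(0,\cdot)\|_{L^2}\,\|\partial_{x_1}\Psi(0,\cdot)\|_{L^2}\lesssim N^{-3/2}\cR X.
\]
Comparison with \eqref{I} gives $\cR\gtrsim N^{1-k-d\epsilon}$. This completes the proof of Theorem \ref{thm:one}.
\end{proof}

Theorems \ref{thm:two} and \ref{thm:one} show that a residual of size $N^{1-k}$ costs $N^{d+o(1)}$ weights with two hidden layers and $N^{d+1+o(1)}$ weights with one.

\section{Networks with One Hidden Layer for Periodic and One-Dimensional Problems}\label{sec:per}

As a complement, we check that the gap is due to the boundary and not to the nonlinearity. In the periodic version of (S), $D=(0,1)^d$ and $\cU_k$ consists of functions on $\mathbb T^d\times[0,T]$. The boundary residuals are the jumps of $\hat v$ and $\nabla\hat u$ across opposite faces, as in \cite[Section 3]{QZHD}. Lemma \ref{lem:red} holds for them with the same proof.

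\begin{Proposition}
In case (S), if the problem is periodic or $d=1$, then $\cR_1(n)=n^{-\frac{k-1}{d}+o(1)}$.
\end{Proposition}

\begin{proof}
The lower bound is Lemma \ref{lem:count}. For the upper bound, let $w_j=P^ju$. By Lemma \ref{lem:reg}, $w_0,\dots,w_k$ are bounded in $C^1$ and $w_{k+1}$ is bounded. Extend $w_{k+1}$ by zero to a function $\tilde w_{k+1}$ on $\mathbb T^d\times\R$ or $\R^2$. For $j=k,\dots,0$ we extend $w_j$ so that $P\tilde w_j=\tilde w_{j+1}$.

On the torus, take the finite-energy solution with the Cauchy data of $w_j$ at $t=0$. It agrees with $w_j$ on $[0,T]$ by uniqueness. For $d=1$, subtract from $w_j$ the Duhamel integral of $\tilde w_{j+1}$, which is locally Lipschitz. On the rectangle $\Omega$ the difference has the form $F_+(x+c_1t)+F_-(x-c_1t)$, with $F_\pm$ Lipschitz. Extend $F_\pm$ by constants.

In both cases $\tilde u=\tilde w_0$ and $P^{k+1}\tilde u$ are bounded in $L^2_{loc}(\R^{d+1})$, uniformly over $\cU_k$. Use $\tilde u$ in \eqref{uN}. Then Lemma \ref{lem:loc} applies to $\chi=\chi_i$ and $w=u_i$ on one fixed cube containing all the $V_i$. The sum of the resulting networks has one hidden layer and $N^{d+O(\epsilon)}$ neurons. Lemma \ref{lem:red} completes the proof.
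\end{proof}

\section{Concluding Remarks}\label{sec:end}

We have determined how the attainable PINN residual depends on the size and depth of a $\tanh$ network for the wave, Sine-Gordon and linear elastodynamic equations. One hidden layer represents interior waves efficiently. The second layer lets the network treat different parts of the boundary independently. At a flat Dirichlet face this saves exactly one dimension, and further layers save nothing more.

Several limits of these results should be noted. They are worst-case statements, in which the hardest solution may depend on $n$, and they do not address training or quadrature. The lower bounds use the polynomial bound on the weights. We have not proved Theorem \ref{thm:one} for curved boundaries. Finally, a loss with all residuals squared is equivalent to $\cR^2$, so its optimal exponents follow from ours. The losses of \cite{QZHD} with unsquared boundary terms lie between $c\cR^2$ and $C\cR$ when $\cR\le1$, and we do not claim their exact exponents.

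\section{Appendix: Auxiliary Results}\label{sec:app}

\subsection{Approximation of Band-Limited Functions}

The following construction discretizes directions first and profiles second, as in \cite{Pet}. Let
\[
S_R=\big\{\zeta:\ |\zeta|\le R,\ \min_j|q_j(\zeta)|\le R\big\}.
\]

\begin{Lemma}\label{lem:ridge}
Fix $J\in\mathbb N$ and let $1\le R\le N^3$. Let $w$ be real, with $\cF w\in L^1$ supported in $S_R$. Then some network with one hidden layer and $O(R^dN^{(d+3)\epsilon})$ neurons approximates $w$ in $C^2([-1,1]^{d+1})$ with error $O(N^{-J}\|\cF w\|_{L^1})$. Its hidden parameters are $O(R+N)$ and its output weights are $O(\|\cF w\|_{L^1})$. If the spectrum only lies in $\{|\zeta|\le R\}$, the same holds with $O(R^{d+1}N^{(d+3)\epsilon})$ neurons.
\end{Lemma}

\begin{proof}
We approximate all $e^{i\zeta\cdot z}$, $\zeta\in S_R$, by one fixed family of neurons, with bounded coefficients that are measurable in $\zeta$. Integrating against $\cF w$ and taking real parts then proves the lemma.

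Sort the frequencies by the index $l$ of a largest coordinate, and by the least $\lambda\in\{1,2,4,\dots\}$ with $|\zeta_l|\le\lambda$. Then $\lambda\le2R$. Write $\zeta=s\omega$ with $\omega_l=1$, $|\omega|_\infty\le1$ and $|s|\le\lambda$. On the hyperplane $\omega_l=1$ take a grid of mesh $h=N^{-\epsilon}/\lambda$. Interpolate $e^{is\omega\cdot z}$ in $\omega$ at nearby grid points, by tensor polynomials of degree $m$. The coefficients are bounded and the $C^2$ error is $O(\lambda^2N^{-\epsilon(m+1)})$. This is $O(N^{-J})$ for a large fixed $m$.

If $\lambda>1$, then $\min_j|q_j(\omega)|\le4R/\lambda^2$. By Euler's identity and the nondegeneracy of $q_j$, its gradient along the hyperplane does not vanish where $q_j=0$. The number of grid directions used is therefore
\[
O\big(h^{-d}(R/\lambda^2+h)\big)=O(N^{d\epsilon}\lambda^{d-2}R).
\]
The same bound is immediate for $\lambda=1$.

For a grid direction $\omega$, put $p=\lambda\,\omega\cdot z$ and $r=s/\lambda$. Then $|p|\le C\lambda$ and $|r|\le1$. The function $\varphi(p)=\tanh(p+1)-\tanh(p-1)$ has transform $\cF\varphi(r)=2\pi\sin r/\sinh(\pi r/2)$, which is bounded below on $[-1,1]$. With $\delta=N^{-\epsilon}$, Poisson summation gives
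\[
\delta\sum_{j\in\mathbb Z}e^{irj\delta}\varphi(p-j\delta)=\sum_{j\in\mathbb Z}\cF\varphi(r+2\pi j/\delta)\,e^{i(r+2\pi j/\delta)p}.
\]
The terms with $j\ne0$ on the right, and those with $|j\delta|>C\lambda+N^\epsilon$ on the left, are negligible in $C^2$. Thus $O(\lambda N^{2\epsilon})$ neurons per direction suffice. Summing $N^{(d+2)\epsilon}\lambda^{d-1}R$ over $l$ and $\lambda$ gives the first count. For the full ball, use all $O(h^{-d})$ directions.
\end{proof}

\subsection{Random Superpositions and a Counting Bound}

The next lemma is a form of the Salem--Zygmund inequality.

\begin{Lemma}\label{lem:sign}
Let $F_1,\dots,F_K$, with $K\lesssim N^d$, be real solutions of $PF+G'(0)F=0$ that satisfy $\|F_j\|_{C^i(\overline\Omega)}\le C_iN^i$ for all $i$. For large $N$, at least half of the choices of signs give
\[
u=\frac{N^{-k}}{K^{1/2}\ln N}\sum_{j=1}^K\pm F_j\in\cU_k.
\]
\end{Lemma}

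\begin{proof}
Apply Hoeffding's inequality to all derivatives of order at most $2k$, at the points of an $N^{-d-1}$-net of $\Omega$. Control the other points by one more derivative. A union bound shows that, with probability at least $\frac12$,
\[
\|u\|_{C^i}\lesssim N^{i-k}(\ln N)^{-1/2}\qquad(0\le i\le2k).
\]
The source is $G(u)-G'(0)u=u^2G_2(u)$, with $G_2$ smooth. Each of its derivatives of order at most $2k$ is a sum of products with bounded coefficients. Each product has at least two factors $\partial^\alpha u$, of total order at most $2k$. So the source is $O(1/\ln N)$ in $C^{2k}$.
\end{proof}

We now apply the usual entropy argument for networks with polynomially bounded weights; see \cite{BGKP}.

\begin{Lemma}\label{lem:count}
For every fixed $L$ and $\gamma$, both $\cR_L(n)$ and $\cE_L(n)$ are at least $n^{-\frac{k-1}{d}-o(1)}$. This also holds in the periodic case.
\end{Lemma}

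\begin{proof}
After unused neurons are removed, all widths are at most $n$. So there are $e^{O(n\ln n)}$ patterns of nonzero parameters. For each pattern, the map from the parameters to $(u_\theta,v_\theta)\in C^2(\overline\Omega)$ has Lipschitz constant at most a power of $n$. Hence $\Theta_L(n)$ is covered by $e^{O(n\ln n)}$ balls of radius $n^{-k}$ in $C^2(\overline\Omega)$.

Take a cube of side $l$ in $D$, with $l=1$ in the periodic case, and an integer $N$ with $N^d\asymp n\ln^2n$. For $\xi\in\frac{2\pi}l\{N+1,\dots,2N\}^d$, let
\[
F_\xi=\be_\xi\cos(\xi\cdot x)\sin(\tau_\xi t),\qquad\tau_\xi^2=c_2^2|\xi|^2+G'(0).
\]
Here $\be_\xi=1$ in case (S) and $\be_\xi=\xi/|\xi|$ in case (E). By Lemma \ref{lem:sign}, half of the sign vectors give elements of $\cU_k$. A Hamming ball of radius $N^d/4$ contains a fraction at most $e^{-N^d/8}$ of all sign vectors. We can therefore select at least $\frac12e^{N^d/8}$ admissible vectors at mutual distance at least $N^d/4$.

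By orthogonality on the cube, the corresponding velocities differ by at least $cN^{1-k}/\ln N$. This holds both in $L^2(\Omega)$ and in $L^2(D)$ at $t=0$. There are more of these solutions than covering balls, and their separation is much larger than $n^{-k}$. So, for each of the two norms, some velocity has distance $\gtrsim N^{1-k}/\ln N$ from every $v_\theta$.
\end{proof}

\begin{Remark}
Some extra smoothness of the source is necessary for Theorem \ref{thm:two}. Apply the same count to sums of $N^{d+1}$ disjoint bumps of width $\asymp1/N$ and height $\pm cN^{-k}$. Among their sources, $e^{cN^{d+1}}$ are $cN^{2-k}$-separated in $L^2(\Omega)$, while $R_{int2}+f$ depends only on $\theta$. So on the whole unit ball of $C^k$ the exponent $(k-2)/(d+1)$ cannot be improved.
\end{Remark}

\subsection{An $L^2$ Estimate for the Sine-Gordon Equation}

\begin{Lemma}\label{lem:L2}
In case (S), $\|\hat u\|_{L^2(\Omega)}\lesssim\cR(\theta;u)$.
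\end{Lemma}

\begin{proof}
On a bounded Lipschitz domain, the harmonic extension $\mathcal H$ satisfies $\|\mathcal Hg\|_{L^2(D)}\lesssim\|g\|_{L^2(\partial D)}$ \cite{Dahl,JK}. Put $w=\hat u-\mathcal H(\hat u|_{\partial D})$, so that $w(t)\in H_0^1(D)$ and
\[
w_t=\hat v+R_{int1}-\mathcal H(\hat u_t|_{\partial D}),\qquad\hat v_t=c_1^2\Delta w+R_{int2}-\big(G(u_\theta)-G(u)\big).
\]
Let $\Delta_D$ be the Dirichlet Laplacian and $Y=c_1^2\|w\|_{L^2}^2+\big((-\Delta_D)^{-1}\hat v,\hat v\big)_{L^2}$. The terms $\pm2c_1^2(w,\hat v)_{L^2}$ cancel in $Y'$. Since $G$ is Lipschitz,
\[
Y'\lesssim Y+\|R_{int1}\|_{L^2(D)}^2+\|R_{int2}\|_{L^2(D)}^2+\|\hat u\|_{L^2(\partial D)}^2+\|\hat u_t\|_{L^2(\partial D)}^2.
\]
Also $Y(0)\lesssim\cR^2$. The estimate \eqref{trace} uses only the definition of the residuals, and here $\Gamma_D=\partial D$. Gr\"onwall's inequality gives $Y\lesssim\cR^2$ on $[0,T]$. Adding back the harmonic extension proves the lemma.
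\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Beals} M. Beals. Self-spreading and strength of singularities for solutions to semilinear wave equations. \emph{Ann. of Math.} 118, 1983.
\bibitem{BGKP} H. B\"olcskei, P. Grohs, G. Kutyniok and P. Petersen. Optimal approximation with sparsely connected deep neural networks. \emph{SIAM J. Math. Data Sci.} 1, 2019.
\bibitem{Cho} W. Cho, K. Lee, N. Park, D. Rim and G. Welper. Learning low rank neural representations of hyperbolic wave dynamics from data. arXiv:2510.25123, 2025.
\bibitem{CLM} C. K. Chui, X. Li and H. N. Mhaskar. Neural networks for localized approximation. \emph{Math. Comp.} 63, 1994.
\bibitem{Dahl} B. E. J. Dahlberg. Estimates of harmonic measure. \emph{Arch. Rational Mech. Anal.} 65, 1977.
\bibitem{DJM} T. De Ryck, A. D. Jagtap and S. Mishra. Error estimates for physics-informed neural networks approximating the Navier--Stokes equations. \emph{IMA J. Numer. Anal.} 44, 2024.
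\bibitem{DLM} T. De Ryck, S. Lanthaler and S. Mishra. On the approximation of functions by tanh neural networks. \emph{Neural Networks} 143, 2021.
\bibitem{Dou} N. Doum\`eche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.
\bibitem{ES} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem{JK} D. Jerison and C. E. Kenig. The inhomogeneous Dirichlet problem in Lipschitz domains. \emph{J. Funct. Anal.} 130, 1995.
\bibitem{LBK} B. Lorenz, A. Bacho and G. Kutyniok. Error estimation for physics-informed neural networks approximating semilinear wave equations. arXiv:2402.07153, 2024.
\bibitem{MP} A. Moiola and I. Perugia. A space--time Trefftz discontinuous Galerkin method for the acoustic wave equation in first-order formulation. \emph{Numer. Math.} 138, 2018.
\bibitem{PHM} E. Parolin, D. Huybrechs and A. Moiola. Stable approximation of Helmholtz solutions in the disk by evanescent plane waves. \emph{ESAIM Math. Model. Numer. Anal.} 57, 2023.
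\bibitem{Pet} P. P. Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.} 30, 1998.
\bibitem{QZHD} Y. Qian, Y. Zhang, Y. Huang and S. Dong. Error analysis of physics-informed neural networks for approximating dynamic PDEs of second order in time. arXiv:2303.12245, 2023.
\bibitem{Raissi} M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.} 378, 2019.
\bibitem{Rauch} J. Rauch. Singularities of solutions to semilinear wave equations. \emph{J. Math. Pures Appl.} 58, 1979.
\bibitem{Stein} E. M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions.} Princeton University Press, 1970.
\bibitem{Ven} L. Venturi, S. Jelassi, T. Ozuch and J. Bruna. Depth separation beyond radial functions. arXiv:2102.01621, 2021.
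\bibitem{ZMM} M. Zeinhofer, R. Masri and K.-A. Mardal. A unified framework for the error analysis of physics-informed neural networks. arXiv:2311.00529, 2023.
\end{thebibliography}

\end{document}
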